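# Lower Bounds for Linear Information on the Wiener Space

Claude

*Autonomous unpublished manuscript*

We ask how far the optimal methods based on $n$ values of a Wiener path can be improved if $n$ arbitrary continuous linear functionals are allowed. Errors are $p$-averages with $1\le p<\infty$. For $L_q$-approximation with $1\le q<\infty$ the minimal error is asymptotically $\gamma_qc_q^{1/q}/(\pi\sqrt n)$, where $c_q$ is the $q$th absolute Gaussian moment and $\gamma_q=1$ for $q\ge2$. Our main results concern $1\le q<2$. We prove $\gamma_q\ge0.9964$ throughout this range, and we determine the exact behavior $1-\gamma_q\sim4\exp(-16/(2-q))$ as $q\uparrow2$. For $q=\infty$ the minimal error is asymptotically $2/\pi$ times the one for function values. For global optimization, nonadaptive linear information cannot improve the order $n^{-1/2}$.

## 1. INTRODUCTION

Let $w$ be the Wiener measure on the space $C$ of continuous functions $f:[0,1]\to\mathbb R$ with $f(0)=0$. Ritter (1990) analyzed the recovery of $f$ in $L_q=L_q([0,1])$ and the search for a maximizer of $f$, both from $n$ function values. We replace function values by the class $\mathcal N_n^{\rm lin}$ of all operators

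$$N(f)=(L_1(f),\dots,L_n(f))$$

with fixed continuous linear functionals $L_i$ on $C$.

For $1\le p<\infty$ the *$p$-average radii* of $N$ are

$$r_p(N,L_q)=\inf_\phi\Big(\int_C\|f-\phi(N(f))\|_q^p\,w(df)\Big)^{1/p},$$

$$r_p(N,\mathrm{Opt})=\inf_\phi\Big(\int_C\big(\max f-f(\phi(N(f)))\big)^p\,w(df)\Big)^{1/p}.$$

Here $\phi$ runs through the measurable maps from $\mathbb R^n$ to $L_q$ and to $[0,1]$, respectively. We write $r_p(n,L_q)$ and $r_p(n,\mathrm{Opt})$ for the infima over $\mathcal N_n^{\rm lin}$.

For approximation the conditional mean is an optimal algorithm, and choosing the $n$ functionals adaptively gives no advantage (Lee and Wasilkowski (1986), Traub et al. (1988, Chap. 6)). Our lower bounds for approximation therefore cover adaptive information of fixed cardinality.

For $p=q=2$ the Karhunen–Loève coefficients are optimal, and $r_2(n,L_2)\sim1/(\pi\sqrt n)$; see Ritter (2000). The order $n^{-1/2}$ for finite $q$ and the order $(\ln n/n)^{1/2}$ for $q=\infty$ are known from the theory of average widths; see Maiorov (1996) and Maiorov and Wasilkowski (1996). These order estimates do not tell how much is lost by using function values.

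For optimization, Ritter (1990) proved the order $n^{-1/2}$ for nonadaptive function values. Adaptive function values achieve every polynomial order (Calvin et al. (2017)).

The case $q<2$ is related to the instability of a one-dimensional electron gas found by Peierls (1955) and Fröhlich (1954), and we borrow three ideas from that subject.

- Our example couples Fourier modes on opposite sides of a frequency cutoff, as in their work.
- Our main inequality comes from a trace formula of the type of Zakharov and Faddeev (1971); see Bessonov and Denisov (2020) for such formulas for strings. Spectral methods were applied to the Peierls–Fröhlich problem by Belokolos (1980).
- Lemma 4 adapts estimates of Rumin (2011) and Frank et al. (2013).

## 2. STATEMENT OF THE RESULTS

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this quotient stays between positive constants. Put

$$c_q=(2\pi)^{-1/2}\int_{\mathbb R}|z|^qe^{-z^2/2}\,dz,\qquad d_q=\int_0^1(z(1-z))^{q/2}\,dz.$$

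For $1\le q<\infty$ there is a constant $\gamma_q$, independent of $p$, with

$$r_p(n,L_q)\sim\gamma_q\cdot\frac{c_q^{1/q}}{\pi\sqrt n}.$$

The lowest Fourier coefficients give $\gamma_q\le1$. For $q\ge2$ equality follows easily from the case $q=2$. For $q<2$ Hölder's inequality points the wrong way, and information may profit from spreading its error unevenly over $[0,1]$. The main task is to bound this profit.

*For $1\le q<2$ we have $0.9964\le\gamma_q<1$. Moreover,*

$$\lim_{q\uparrow2}\ (1-\gamma_q)\exp\Big(\frac{16}{2-q}\Big)=4.$$

These are Theorems 1 and 2. The last formula is attained by explicit functionals, each of which combines three frequencies. Theorems 3 and 4 treat the remaining problems.

*For $1\le p<\infty$ we have*

$$r_p(n,L_\infty)\sim\frac1\pi\Big(\frac{2\ln n}{n}\Big)^{1/2},\qquad r_p(n,\mathrm{Opt})\asymp n^{-1/2}.$$

Ritter's minimal errors for function values are asymptotically $(c_qd_q)^{1/q}n^{-1/2}$ if $p=q<\infty$, and $(\ln n/(2n))^{1/2}$ if $q=\infty$. Linear information therefore improves them by exactly the factors $\pi d_q^{1/q}/\gamma_q$ and $\pi/2$. For $p=q=1$ the factor lies between $1.233$ and $1.239$.

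We do not determine $\gamma_q$ for an individual $q<2$, nor an asymptotic constant for optimization.

## 3. THE CONDITIONAL VARIANCE

We write $\mathbb E$ for expectation. Integrals without limits are taken over $[0,1]$. Each continuous linear functional on $C$ is almost surely a Wiener integral $\int v\,df$ with $v\in L_2$.

The process $R_N=f-\mathbb E(f\mid N)$ is centered, Gaussian, and independent of $N(f)$. Let $K_N$ be its covariance kernel and $\sigma_N^2(t)=K_N(t,t)$. Then

$$r_p(N,L_q)=(\mathbb E\|R_N\|_q^p)^{1/p},\qquad r_q(N,L_q)=c_q^{1/q}\|\sigma_N\|_q\quad(q<\infty).\tag{1}$$

The variable $R_N(t)$ is an orthogonal projection of $f(t)$. Hence additional functionals decrease $K_N$ in the order of nonnegative definite kernels, and

$$|\sigma_N(s)-\sigma_N(t)|\le|s-t|^{1/2}.\tag{2}$$

Let $N^{(l)}$ consist of $N$ and the values $f(1/l),\dots,f(1)$. In this order $K_{N^{(l)}}$ is dominated by the covariance $K_l$ of $l$ independent Brownian bridges. Note that $|K_l|\le1/l$, and that $K_l(s,t)=0$ unless $s$ and $t$ lie in the same interval $I_i=[(i-1)/l,i/l]$.

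We use Gaussian concentration in the following form (see Ledoux and Talagrand (1991, Chap. 3)). A centered Gaussian element $R$ of a separable Banach space satisfies

$$\big|(\mathbb E\|R\|^p)^{1/p}-\mathbb E\|R\|\big|\le C_p\sup_{\|L\|\le1}(\mathbb E\,L(R)^2)^{1/2}.\tag{3}$$

Define

$$m_q(n)=\inf_{N\in\mathcal N_n^{\rm lin}}\|\sigma_N\|_q,\qquad\gamma_q=\pi\inf_n\sqrt{n+1}\;m_q(n).\tag{4}$$

**Proposition 1.** *For $1\le p,q<\infty$,*

$$\lim_{n\to\infty}\sqrt n\,m_q(n)=\gamma_q/\pi,\qquad\lim_{n\to\infty}\sqrt n\,r_p(n,L_q)=c_q^{1/q}\gamma_q/\pi.$$

*Proof.* Observe $f(1/l),\dots,f(1)$, and apply a rescaled copy of $N$ to the increment process on each $I_i$. This shows $m_q(l(n+1))\le l^{-1/2}m_q(n)$. Since $m_q$ is nonincreasing, we get $\limsup_k\sqrt k\,m_q(k)\le\sqrt{n+1}\,m_q(n)$ for every $n$. The first limit follows.

Now take $l=\lceil n/\ln n\rceil$ and $1/q+1/q'=1$. For any $N$ and $\|g\|_{q'}\le1$, Hölder's inequality gives

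$$\mathbb E\Big(\int gR_{N^{(l)}}\Big)^2\le\frac1l\sum_i\Big(\int_{I_i}|g|\Big)^2\le l^{-1-\min(1,2/q)}=o(1/n).$$

By (1) and (3),

$$r_p(N^{(l)},L_q)=c_q^{1/q}\|\sigma_{N^{(l)}}\|_q+o(n^{-1/2})$$

uniformly in $N$. Up to $o(n^{-1/2})$, the radius $r_p(n,L_q)$ thus lies between $c_q^{1/q}m_q(n+l)$ and $c_q^{1/q}m_q(n-l)$. Since $l=o(n)$, the second limit follows. ∎

We next express $\sigma_N$ in Fourier coordinates. The functionals

$$\zeta_k=2\pi|k|\int(f(t)-tf(1))e^{-2\pi ikt}\,dt,\qquad k\in\mathbb Z\setminus\{0\},$$

form an orthonormal basis of the complex Wiener integrals orthogonal to $f(1)$, and $\bar\zeta_k=\zeta_{-k}$. The process

$$X(t)=\sum_{k\ne0}\frac{\zeta_ke^{2\pi ikt}}{2\pi|k|}$$

differs from $f(t)$ by a combination of $f(1)$ and $\int f$. Further, $X(t)-X(0)$ is a Brownian bridge.

Fix an even $n$ as a scale parameter. Index the basis by $x=2k/n$, denote it by $(e_x)$, and let $\Lambda=(2/n)\mathbb Z\setminus\{0\}$. Then $\pi\sqrt n\,X(t)$ corresponds to

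$$\beta_t=n^{-1/2}\sum_{x\in\Lambda}|x|^{-1}e^{i\pi nxt}e_x\in\ell_2(\Lambda).$$

For a bounded self-adjoint operator $A$ put $\rho_A(t)=\langle A\beta_t,\beta_t\rangle$. Let $\mathcal Q_n$ be the set of operators $0\le Q\le I$ such that $I-Q$ has finite rank, and put

$$\nu(Q)=n^{-1}\operatorname{tr}(I-Q).$$

Call $N$ *anchored* if it contains $f(1)$ and $\int f$. The span of its functionals is then the orthogonal sum of the span of $f(1)$ and a subspace $V\subset\ell_2(\Lambda)$. The projection $Q$ onto $V^\perp$ satisfies

$$\pi^2n\,\sigma_N^2=\rho_Q,\qquad\nu(Q)=(\dim V)/n.\tag{5}$$

Conversely, let $V$ be spanned by finitely many finitely supported vectors, and let it be invariant under complex conjugation of functionals. Let $Q$ project onto $V^\perp$. A real basis of $V$, together with $f(1)$ and $\int f$, is information with $\pi^2n\,\sigma_N^2\le\rho_Q$.

Let $Q^0$ be the projection onto the coordinates $|x|>1$. Then $\nu(Q^0)=1$, and

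$$\rho_{Q^0}=\frac n2\sum_{k>n/2}k^{-2}\in[1-2/n,\,1].\tag{6}$$

For $Q\in\mathcal Q_n$ we use the notation

$$u=\rho_Q-1,\qquad g_x=|Q_{xx}-Q^0_{xx}|,\qquad\mathcal E(Q)=\frac1n\sum_x|1-x^{-2}|\,g_x.$$

Since $(x^{-2}-1)(Q_{xx}-Q^0_{xx})\ge0$, formula (6) gives

$$\mathcal E(Q)-\frac2n\le\int u+\nu(Q)-1\le\mathcal E(Q).\tag{7}$$

## 4. $L_q$-APPROXIMATION, $1\le q<\infty$

Weighted integrals of $\sigma_N^2$ can be bounded from below by eigenvalue sums of a string. The relevant weight depends on $N$ and may oscillate on the scale $1/n$, so Weyl's asymptotic formula is of no use. The next estimate holds uniformly in the weight.

**Lemma 1.** *Let $s$ be a positive step function on $[0,1]$. Let $0<\omega_1<\omega_2<\cdots$ be the eigenfrequencies of*

$$-y''=\omega^2s^2y,\qquad y(0)=y(1)=0.$$

*There is a nonnegative measure $\mu$ on $(0,\infty)$ of total mass $\frac12\int(1-s)^2$ such that, for all $r>0$,*

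$$\sum_j\min(\omega_j^{-2},r^{-2})\ge\frac{2}{\pi r}\int s-\frac1\pi\int_0^\infty\Big(\frac1\lambda\ln\Big|\frac{\lambda+r}{\lambda-r}\Big|-\frac2r\Big)\mu(d\lambda)-\frac3{2r^2}.$$

*Proof.* For $\omega\in\mathbb C$ solve

$$y'=-i\omega z,\qquad z'=-i\omega s^2y,\qquad y(0)=z(0)=1.$$

Put $a(\omega)=(y(1)+z(1))/2$ and $b(\omega)=(y(1)-z(1))/2$. Then $|a|^2-|b|^2=\operatorname{Re}(y(1)\bar z(1))$, and

$$\big(\operatorname{Re}(y\bar z)\big)'=\operatorname{Im}\omega\cdot(|z|^2+s^2|y|^2).$$

Hence $|a|^2-|b|^2\ge1$ for $\operatorname{Im}\omega\ge0$, with equality for real $\omega$. The function $F=i\ln a$, with $F(0)=0$, is therefore analytic on the closed upper half-plane and has nonnegative imaginary part there.

Along a step of length $\ell$, the quantities $sy\pm z$ are multiplied by $e^{\mp i\omega s\ell}$. Thus $v(\lambda)=\ln|a(\lambda)|\ge0$ is bounded on $\mathbb R$. It is even, and $v(\lambda)=O(\lambda^2)$ at zero because $b(0)=0$.

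For $\omega=i\kappa$ with $\kappa>0$, both $y$ and $z$ are positive. At a jump of $s$, the quantity $sy+z$ then changes by a factor which is bounded above and below independently of $\kappa$. Consequently $\kappa^{-1}\ln a(i\kappa)\to\int s$ as $\kappa\to\infty$. The Nevanlinna representation of $F$ reads

$$F(\omega)=\omega\int s+\frac{2\omega}\pi\int_0^\infty\frac{v(\lambda)}{\lambda^2-\omega^2}\,d\lambda.\tag{8}$$

The differential equations give $F'(0)=\frac12(1+\int s^2)$. Divide (8) by $\omega=i\kappa$ and let $\kappa\downarrow0$. This shows that

$$\mu(d\lambda)=\frac2\pi\,\frac{v(\lambda)}{\lambda^2}\,d\lambda$$

has mass $\frac12\int(1-s)^2$.

For real $\omega$ we have $\operatorname{Re}(y\bar z)=1$. So $y$ has no zeros, and $(\arg y)'=-\omega/|y|^2$. We take the argument continuous in $(t,\omega)$ and zero at $t=0$.

For $\omega>0$ let $Z(\omega)=\#\{j:\omega_j\le\omega\}$. By Sturm's theorem this is the number of zeros of $\operatorname{Im}y$ in $(0,1]$, which equals $\lfloor-\arg y(1)/\pi\rfloor$. Since $y(1)=a(1+b/a)$ and $|b/a|<1$, the arguments of $y(1)$ and $a$ differ by less than $\pi/2$. Hence $Z(\omega)\ge\operatorname{Re}F(\omega)/\pi-3/2$, and

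$$\sum_j\min(\omega_j^{-2},r^{-2})=\int_r^\infty\frac{2Z(\omega)}{\omega^3}\,d\omega\ge\frac2\pi\int_r^\infty\frac{\operatorname{Re}F(\omega)}{\omega^3}\,d\omega-\frac3{2r^2}.$$

On the real axis, $\operatorname{Re}F$ is given by (8) with a principal value. We may interchange the two integrations because the Hilbert transform is antisymmetric on $L_2(\mathbb R)$, which contains both $v(\lambda)/\lambda$ and $\omega^{-2}1_{\{\omega>r\}}$. It remains to insert

$$\mathrm{p.v.}\int_r^\infty\frac{d\omega}{\omega^2(\lambda^2-\omega^2)}=\frac1{\lambda^2}\Big(\frac1r-\frac1{2\lambda}\ln\Big|\frac{\lambda+r}{\lambda-r}\Big|\Big).\qquad∎$$

Our main inequality says that the conditional variance can fluctuate only if its mean or the cardinality increases, up to a small additive term.

**Lemma 2.** *Let $B\ge2$ and $0<\varepsilon<1$ satisfy $(1+\varepsilon)\ln(2+4/\varepsilon)\le2B$. Then every $Q\in\mathcal Q_n$ satisfies, with $\nu=\nu(Q)$,*

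$$\int\frac{u^2}{u+B}\le\int u+\nu-1+\frac{\nu\varepsilon^2}2+\frac4n.\tag{9}$$

*Proof.* Let $s$ be a positive step function. Define $A:\ell_2(\Lambda)\to L_2(s^2dt)$ by $(Ac)(t)=\langle c,\beta_t\rangle$. Then $\operatorname{tr}(QA^*A)=\int s^2\rho_Q$.

Replacing $\beta_t$ by $\beta_t-\beta_0$ changes $A$ by an operator of rank one. The new operator has squared singular values $\pi^2n\omega_j^{-2}$, because the bridge covariance is the Dirichlet Green function of $-y''$. The decreasingly ordered eigenvalues of $A^*A$ therefore satisfy $\lambda_j\ge\pi^2n\omega_{j+1}^{-2}$. Computing traces in an eigenbasis of $A^*A$, we get for every $Y>0$

$$\int s^2\rho_Q+Y^2\nu\ge\sum_j\min\Big(\lambda_j,\frac{Y^2}n\Big)\ge\pi^2n\sum_j\min\Big(\omega_j^{-2},\frac{Y^2}{\pi^2n^2}\Big)-\frac{Y^2}n.$$

Apply Lemma 1 with $r=\pi n/Y$, and write $y=\pi n/\lambda$. This gives

$$\int s^2\rho_Q+Y^2\nu\ge2Y\int s-\int_0^\infty\Big(y\ln\Big|\frac{y+Y}{y-Y}\Big|-2Y\Big)\mu(d\lambda)-\frac{5Y^2}{2n}.\tag{10}$$

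We remove the logarithmic singularity by averaging over $Y=1+\varepsilon\cos\varphi$, with $\varphi$ uniform on $[0,\pi]$. Then $\mathbb EY=1$ and $\mathbb EY^2=1+\varepsilon^2/2$. The function

$$G(y)=\mathbb E\,y\ln\Big|\frac{y+Y}{y-Y}\Big|$$

increases on $(0,1-\varepsilon]$ and decreases on $[1+\varepsilon,\infty)$, as the power series of the logarithm shows. For $|y-1|\le\varepsilon$ we have the classical identity $\mathbb E\ln|y-Y|=\ln(\varepsilon/2)$, and Jensen's inequality gives $\mathbb E\ln(y+Y)\le\ln(2+\varepsilon)$. Hence

$$G\le(1+\varepsilon)\ln(2+4/\varepsilon)\le2B.$$

The average of (10) now yields

$$\int\big(s^2\rho_Q-2s+(B-1)(1-s)^2\big)+\Big(1+\frac{\varepsilon^2}2\Big)\nu+\frac4n\ge0.$$

By uniform approximation this holds for every positive continuous $s$. For $s=B/(u+B)$ the integrand equals $u-1-u^2/(u+B)$, which proves (9). ∎

**Theorem 1.** *We have $\gamma_q=1$ for $2\le q<\infty$, and $0.9964\le\gamma_q\le1$ for $1\le q<2$. If $1\le q\le p<\infty$, then for every $n$*

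$$r_p(n,L_q)\ge\frac{\gamma_qc_q^{1/q}}{\pi\sqrt{n+1}}.$$

*Proof.* The last statement follows from (1) and (4). The constant $\gamma_q$ is nondecreasing in $q$, and (6) shows $\gamma_q\le1$.

Anchor any $N\in\mathcal N_{n-2}^{\rm lin}$ by adding two functionals. Then $\nu\le1$, and (7) gives $\int\rho_Q\ge1-2/n$. Thus $\gamma_2=1$.

Next apply Lemma 2 with $B=2$ and $\varepsilon=0.12$. This is allowed since $1.12\ln(106/3)<3.993$. We have

$$\sqrt{1+u}\ge\frac{2(1+u)}{2+u}=1+\frac12\Big(u-\frac{u^2}{u+2}\Big),$$

and therefore $\int\rho_Q^{1/2}\ge1-0.0036-2/n$. Thus $\gamma_1\ge0.9964$. ∎

We turn to the exact behavior near $q=2$. As $B\to\infty$, the hypothesis of Lemma 2 holds with some $\varepsilon=(4+o(1))e^{-2B}$. By (7),

$$\int\frac{u^2}{u+B}\le\mathcal E(Q)+(8+o(1))\,\nu(Q)\,e^{-4B}+\frac4n,\tag{11}$$

where $o(1)$ depends only on $B$.

For $1\le q<2$ put $\theta=q/2$ and $\delta=1-\theta$. We combine error and cardinality in the functional

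$$J(Q)=\frac1\theta\Big(\int\rho_Q^\theta-1\Big)+\nu(Q)-1.$$

Inequality (11) will control the quadratic part of $J$. The next two lemmas control the remainder.

**Lemma 3.** *To any anchored information we can add finitely many function values such that $J$ does not increase and afterwards $\rho_Q\le64$.*

*Proof.* Suppose that $\rho_Q(t_0)>64$. Take an interval in $[0,1]$ of length $4/(\pi^2n)$ with endpoint $t_0$. By (2) and (5), $\rho_Q\ge36$ on this interval. After adding $f(t_0)$ we have $\rho_Q\le4$ there, and $\rho_Q$ increases nowhere.

Since $\int_4^{36}z^{\theta-1}dz\ge8$, the change of $J$ is at most $1/n-32/(\pi^2n)<-2/n$. As $J\ge-3$, this step can be repeated only finitely often. ∎

For $x\in\Lambda$ and $Q\in\mathcal Q_n$ put

$$d(x)=\big||x|-1\big|,\qquad\alpha_x=|1-x^{-2}|\min(1,d(x))^{1/2},\qquad\mathcal D(Q)=\frac1n\sum_x\alpha_xg_x.$$

Then $\mathcal D\le\mathcal E$ and $x^2\alpha_x\ge d(x)^{3/2}$.

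Let $2/n\le\eta\le1/4$, and let $\Pi$ project onto the coordinates with $d(x)\le\eta$. There are at most $3\eta n$ of them. Define

$$Q^\eta=\Pi Q\Pi+(I-\Pi)Q^0\in\mathcal Q_n,\qquad u_\eta=\rho_{Q^\eta}-1.$$

Then $\nu(Q^\eta)\le2$, and $\mathcal E(Q^\eta)$ is the part of the sum $\mathcal E(Q)$ with $d(x)\le\eta$.

**Lemma 4.** *Let $Q\in\mathcal Q_n$ with $\rho_Q\le64$, and let $2/n\le\eta\le1/4$. With absolute constants,*

$$|u_\eta|\le7\eta,\qquad\int(u-u_\eta)^2=O(\eta^{-1/2}\mathcal D(Q)),\qquad\int|u|^3=O(\mathcal D(Q)+n^{-3}).$$

*Proof.* Let $\Gamma=Q-Q^0$, so that $\|\Gamma\|\le1$ and $Q^\eta=Q^0+\Pi\Gamma\Pi$. By (6),

$$|u_\eta|\le2/n+\|\Pi\beta_t\|^2\le\eta+3\eta\cdot16/9\le7\eta.$$

Let $\Pi_0$ project onto the coordinates $|x|<1/2$, and write

$$\Gamma-\Pi\Gamma\Pi=\Pi_0Q\Pi_0+\Gamma'.$$

Then $u-u_\eta=\tilde\rho+\rho_{\Gamma'}$, where $\tilde\rho=\rho_{\Pi_0Q\Pi_0}\ge0$ and

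$$\int\tilde\rho=\frac1n\sum_{|x|<1/2}x^{-2}g_x\le3\mathcal D.$$

From $Q^2\le Q$ and $(I-Q)^2\le I-Q$ we get $\sum_y|\Gamma_{xy}|^2\le g_x$. Hence

$$\frac1n\sum_{x,y}(\alpha_x+\alpha_y)|\Gamma_{xy}|^2\le2\mathcal D.$$

The Fourier coefficients of $\rho_{\Gamma'}$ are $n^{-1}\sum_{y-x=j}\Gamma'_{xy}/|xy|$ with $j\in(2/n)\mathbb Z$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\int\rho_{\Gamma'}^2\le2\mathcal D\cdot\sup_j\frac1n\sum_{y-x=j,\ \Gamma'_{xy}\ne0}\frac1{x^2y^2(\alpha_x+\alpha_y)}.$$

If $\Gamma'_{xy}\ne0$, then $d(x)>\eta$ and $|y|\ge1/2$, possibly after exchanging $x$ and $y$. The supremum is therefore at most

$$\frac8n\sum_{d(x)>\eta}d(x)^{-3/2}=O(\eta^{-1/2}).$$

Since $|u-u_\eta|\le66$ and $\tilde\rho\ge0$, we have

$$(u-u_\eta)^2\le66\tilde\rho+\tfrac12(u-u_\eta)^2+\tfrac12\rho_{\Gamma'}^2.$$

This proves the second estimate.

For $512/n\le\lambda\le64$ apply the first two estimates with $\eta=\lambda/256$. By Chebyshev's inequality, the set $\{|u|>\lambda\}$ has measure $O(\lambda^{-5/2}\mathcal D)$. Integration against $3\lambda^2d\lambda$ gives the third estimate. ∎

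The next lemma provides the example that matches the lower bound.

**Lemma 5.** *Put $\Delta=2/\sinh U$. As $U\to\infty$, uniformly in $1\le q<2$,*

$$\frac{\gamma_q^q-1}\theta\le\Delta^2\Big(U-\frac12-\frac{\delta U^2}4+O(\Delta U^3)\Big).$$

*Proof.* For $z\ge0$ let

$$h(z)=\frac\Delta{z+\sqrt{z^2+\Delta^2}}\le\min\Big(1,\frac\Delta{2z}\Big).$$

For $x\in\Lambda$ with $|x|<1$ put $h_\pm=h(1\pm x)$ and

$$v_x=e_x+|x|(2+x)h_+\,e_{x+2}+|x|(2-x)h_-\,e_{x-2}.$$

These $n-2$ vectors have disjoint supports, and conjugation maps $v_x$ to $v_{-x}$. Let $Q$ project onto their orthogonal complement. As explained in Section 3, we obtain $N\in\mathcal N_n^{\rm lin}$ with $\pi^2n\sigma_N^2\le\rho_Q$.

Write $\tau=2\pi nt$ and

$$D(x)=\|v_x\|^2=1+x^2(2+x)^2h_+^2+x^2(2-x)^2h_-^2.$$

Then

$$\rho_Q(t)=\frac1n\sum_{|x|\ge1}x^{-2}+\frac1n\sum_{|x|<1}\Big(x^{-2}-\frac{\big||x|^{-1}+|x|h_+e^{i\tau}+|x|h_-e^{-i\tau}\big|^2}{D(x)}\Big).$$

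The summand in the second sum equals

$$\frac{4(1+x)h_+^2+4(1-x)h_-^2-2(h_++h_-)\cos\tau-2x^2h_+h_-\cos2\tau}{D(x)}.$$

Let $n\to\infty$ with $U$ fixed. Convergence of Riemann sums gives, uniformly in $t$,

$$\rho_Q(t)=1+a_0-a_1\cos\tau-a_2\cos2\tau+o(1),$$

where

$$a_0=\int_0^2\frac{4z\,h(z)^2}{D(z-1)}\,dz,\qquad a_1=\int_0^2\frac{2h(z)}{D(z-1)}\,dz,\qquad a_2=\int_{-1}^1\frac{x^2h_+h_-}{D(x)}\,dx.$$

The bound on $h$ gives $\int_0^2h=O(\Delta U)$, $\int_0^2h^2=O(\Delta)$, and $a_2=O(\Delta^2U)$. It also gives

$$D(z-1)=1+h(z)^2+O(\Delta^2+h(2-z)^2).$$

Replacing the denominator by $1+h(z)^2$ therefore changes $a_1$ by $O(\Delta^2)$ and $a_0$ by $O(\Delta^3)$. Substitute $z=\Delta\sinh\xi$, so that $h=e^{-\xi}$. We obtain

$$a_1=\Delta U+O(\Delta^2),\qquad a_0=\Delta^2\int_0^U(1-e^{-2\xi})\,d\xi+O(\Delta^3)=\Delta^2\Big(U-\frac12\Big)+O(\Delta^3).$$

By Taylor's formula, $\theta^{-1}(\int\rho_Q^\theta-1)$ converges to $a_0-\delta a_1^2/4+O(\Delta^3U^3)$. Proposition 1 completes the proof. ∎

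**Theorem 2.** *For $1\le q<2$ we have $\gamma_q<1$, and*

$$1-\gamma_q\sim4\exp\Big(-\frac{16}{2-q}\Big)\qquad\text{as }q\uparrow2.$$

*Proof.* For fixed $\delta>0$ and large $U$ the bound in Lemma 5 is negative, so $\gamma_q<1$.

Put $H=e^{-8/\delta}=\exp(-16/(2-q))$ and let $\delta\to0$. It suffices to prove

$$(\gamma_q^q-1)/\theta=-(8+o(1))H.\tag{12}$$

Lemma 5 with $U=4/\delta$ gives "$\le$", since then $\Delta^2\sim16H$.

In the proof of "$\ge$" all implied constants are absolute. By Proposition 1 there are an even $n\ge H^{-2}$ and $N\in\mathcal N_{n-2}^{\rm lin}$ with $(\pi\sqrt n\|\sigma_N\|_q)^q\le\gamma_q^q+H^2$. Anchor $N$ and apply Lemma 3. We get $Q\in\mathcal Q_n$ with $-1\le u\le63$ and

$$J(Q)\le(\gamma_q^q-1)/\theta+2H^2\le2H^2.\tag{13}$$

In particular $\nu\le4$.

Let $\psi(u)=u-((1+u)^\theta-1)/\theta$, so that $J=\int u+\nu-1-\int\psi(u)$. We claim that

$$\psi(u)\le\delta u^2/2+2\delta|u|^3\qquad(u\ge-1).$$

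For $u\ge0$ this follows from $\psi''\le\delta$. For $u<0$, $\psi(u)$ is a power series in $|u|$ with first term $\delta u^2/2$. Its coefficients are nonnegative and sum to $\psi(-1)=\delta/\theta\le2\delta$, which proves the claim.

By (7) and Lemma 4 there is thus an absolute constant $A>0$ with

$$J\ge\mathcal E-\frac\delta2\int u^2-A\delta\mathcal D-O(H^2).\tag{14}$$

We show in two steps that $\delta\mathcal D=o(H)$.

First apply (11) with $B=2/\delta-65-2A$. Since $u+B\le(2/\delta)(1-(A+1)\delta)$, we get

$$\frac\delta2\int u^2\le(1-(A+1)\delta)\,\mathcal E+O(H).$$

Insert this into (14), and use (13) and $\mathcal D\le\mathcal E$. The result is

$$\mathcal D\le\mathcal E=O(H/\delta).\tag{15}$$

Second, take $\eta=\delta$ and apply (11) to $Q^\eta$ with $B=2/\delta$. Since $|u_\eta|\le2$ and $\mathcal E(Q^\eta)\le\mathcal E$, estimate (15) gives

$$\frac\delta2\int u_\eta^2\le\mathcal E(Q^\eta)+O(H)=O(H/\delta).$$

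Lemma 4 and (15) give $\delta\int(u-u_\eta)^2=O(\delta^{-1/2}H)$. By the triangle inequality in $L_2$,

$$\frac\delta2\int u^2\le\mathcal E(Q^\eta)+O(\delta^{-3/4}H).$$

Now (13)–(15) imply $\mathcal E-\mathcal E(Q^\eta)=O(\delta^{-3/4}H)$. Therefore

$$\mathcal D\le\delta^{1/2}\mathcal E(Q^\eta)+\big(\mathcal E-\mathcal E(Q^\eta)\big)=O(\delta^{-3/4}H).\tag{16}$$

It remains to apply (11) with its sharp constant. We have $|1-x^{-2}|\ge\delta$ whenever $d(x)>\delta$, and so

$$|\nu-1|\le\frac1n\sum_xg_x\le3\delta+\mathcal E/\delta=o(1).$$

Take $B=2/\delta$ in (11), and use $u^2/(u+B)\ge u^2/B-|u|^3/B^2$. With Lemma 4 and (16) this gives

$$\frac\delta2\int u^2\le\mathcal E+(8+o(1))H.$$

By (14) and (16), $J\ge-(8+o(1))H$. Together with (13) this proves (12). ∎

## 5. $L_\infty$-APPROXIMATION

For the uniform norm we show that any information leaves almost $n$ points at which the errors are large and nearly uncorrelated.

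**Theorem 3.** *For $1\le p<\infty$,*

$$r_p(n,L_\infty)\sim\frac1\pi\Big(\frac{2\ln n}n\Big)^{1/2}.$$

*Proof.* For the upper bound let $n$ be even, and take the $n+2$ functionals belonging to $Q^0$. By (6), $\sigma_N\le1/(\pi\sqrt n)$. On an equidistant grid of $M=\lceil n\ln^2n\rceil$ points, the expected maximum of $|R_N|$ is at most $(2\ln(2M))^{1/2}/(\pi\sqrt n)$.

The path $f$ is the sum of $R_N$ and an independent centered process. By Jensen's inequality, the expected modulus of continuity of $R_N$ at distance $1/M$ is at most that of $f$, which is $O((\ln M/M)^{1/2})=o(n^{-1/2})$. This proves the upper bound for $p=1$, and (3) extends it to all $p$.

For the lower bound it suffices to take $p=1$. Fix $0<\varepsilon<1/3$ and put $l=\lceil\varepsilon n\rceil$. Given $N\in\mathcal N_n^{\rm lin}$, let $R$, $K$, and $\sigma$ belong to $N^{(l)}$. For large $n$, formula (4) with $\gamma_2=1$ and the domination by $K_l$ give

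$$\int\sigma^2\ge\frac{1-\varepsilon}{\pi^2n},\qquad\sigma^2\le\frac1{\varepsilon n}.$$

Hence the set $T=\{\sigma^2\ge(1-2\varepsilon)/(\pi^2n)\}$ has measure at least $\varepsilon^2/\pi^2$.

The Hilbert–Schmidt norm is monotone on nonnegative operators, so $\iint K^2\le\iint K_l^2\le l^{-3}$. Call a pair $(s,t)$ bad if $K(s,t)>\varepsilon/(\pi^2n)$. The bad pairs have measure at most $\pi^4/(\varepsilon^5n)$.

Let $M=\lfloor n/\ln n\rfloor$, and choose $2M$ points independently and uniformly from $T$. The expected number of bad pairs among them is $O_\varepsilon(M^2/n)$, which is less than $M$ for large $n$. Fix a choice with at most $M$ bad pairs, and delete one point from each such pair. At least $M$ points $t_i$ remain, and

$$\mathbb E(R(t_i)-R(t_j))^2\ge\frac{2(1-3\varepsilon)}{\pi^2n}\qquad(i\ne j).$$

By the Sudakov–Fernique inequality, $\mathbb E\max_iR(t_i)$ is at least the expected maximum of $M$ independent centered normal variables of variance $(1-3\varepsilon)/(\pi^2n)$. Thus, uniformly in $N$,

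$$r_1(N,L_\infty)\ge(1-o(1))\,\frac{(1-3\varepsilon)^{1/2}}\pi\Big(\frac{2\ln n}n\Big)^{1/2}.$$

Let $\varepsilon\to0$. ∎

## 6. GLOBAL OPTIMIZATION

Ritter's lower bound uses the intervals between the nodes. General functionals leave no such intervals. We show instead that the increment of $f$ next to the proposed maximizer remains almost unobserved.

The maximizer $\tau$ of $f$ is almost surely unique and has the arcsine distribution. We need two further facts.

1. Given $\tau$, the processes $f(\tau)-f(\tau-\cdot)$ and $f(\tau)-f(\tau+\cdot)$ are Brownian meanders of lengths $\tau$ and $1-\tau$ (Denisov (1984)).
2. A meander of length $\ell$ has density $(\pi\ell/2)^{1/2}/S(\ell)$ with respect to the law on $[0,\ell]$ of the three-dimensional Bessel process $S$ started at zero (Imhof (1984)).

Since $\mathbb E\,\ell/S(\ell)^2=1$, the Cauchy–Schwarz inequality gives, for every measurable set $\mathcal A$ of paths,

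$$\mathbb P(\text{meander}\in\mathcal A)\le2\,\mathbb P(S\in\mathcal A)^{1/2}.\tag{17}$$

**Theorem 4.** *There is $c_0>0$ such that, for all $n$, all $N\in\mathcal N_n^{\rm lin}$, and all measurable $\phi:\mathbb R^n\to[0,1]$,*

$$w\big\{\max f-f(\phi(N(f)))\ge c_0n^{-1/2}\big\}\ge c_0.$$

*Consequently $r_p(n,\mathrm{Opt})\asymp n^{-1/2}$ for $1\le p<\infty$.*

*Proof.* Write $L_i(f)=\int v_i\,df$, and let $P$ be the orthogonal projection of $L_2$ onto the span of the $v_i$. Let $h=\kappa/n$ with a small constant $\kappa$. Put $\chi_t=h^{-1/2}1_{[t,t+h]}$ for $0\le t\le1-h$. We have $\langle v,\chi_t\rangle^2\le\int_t^{t+h}v^2$. Summation over an orthonormal basis of the range of $P$ gives

$$\int_0^{1-h}\|P\chi_t\|_2^2\,dt\le nh=\kappa.\tag{18}$$

For constants $0<c\le1$ and $b>0$ consider the events

$$A_1=\{\tau\le1-2h,\ \|P\chi_\tau\|_2\le1/10\},$$

$$A_2=\{f(t)<f(\tau)-c\sqrt h\ \text{ whenever }|t-\tau|\ge h/200\},$$

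$$A_3=\{f(t)\ge f(\tau)-b\sqrt h\ \text{ whenever }\tau\le t\le\min(1,\tau+1.005h)\}.$$

With $\Phi$ the standard normal distribution function, put

$$\pi_b=2\Phi\Big(-\frac{b+1}{2\sqrt{0.96}}\Big).$$

As $b\to\infty$ we have $\pi_b=\exp(-(1+o(1))b^2/7.68)$. On the other hand, (17) and scaling give

$$w(A_3^c)\le2\,\mathbb P\Big(\max_{t\le1.005}S(t)>b\Big)^{1/2}=\exp(-(1+o(1))b^2/4.02).$$

Fix $b$ so large that this bound is at most $\pi_b/4$. Similarly,

$$w(A_2^c)\le4\,\mathbb P\Big(\inf_{t\ge1/200}S(t)\le c\Big)^{1/2}.$$

The infimum is almost surely positive, so we can fix $c$ such that this bound is at most $\pi_b/4$.

By (18), the event $A_1^c$ confines $\tau$ to a deterministic set of measure at most $102\kappa$. The arcsine law is absolutely continuous, so we can fix $\kappa$ such that $w(A_1^c)\le\pi_b/4$. None of these choices depends on $n$ or $N$.

Let $\hat x=\phi(N(f))$ and $A_4=\{f(\hat x)\ge f(\tau)-c\sqrt h\}$. On $A_1\cap\dots\cap A_4$ we have $|\hat x-\tau|<h/200$, and hence $\|\chi_{\hat x}-\chi_\tau\|_2\le1/10$. On this event it follows that

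$$\hat x\le1-h,\qquad\|P\chi_{\hat x}\|_2\le\frac15,\qquad-b\le\frac{f(\hat x+h)-f(\hat x)}{\sqrt h}\le1.\tag{19}$$

The first two conditions in (19) depend only on $N(f)$. If they hold, the quotient in the third condition is normal given $N(f)$, with variance $1-\|P\chi_{\hat x}\|_2^2\ge0.96$. Whatever its mean, it falls into $[-b,1]$ with conditional probability at most $1-\pi_b$. Therefore

$$w(A_4)\le1-\pi_b+3\pi_b/4=1-\pi_b/4.$$

The first assertion follows with $c_0=\min(c\sqrt\kappa,\pi_b/4)$. It implies the lower bound for $r_p(n,\mathrm{Opt})$. Equidistant function values give the upper bound, by Ritter (1990, Theorem 4). ∎
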